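\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{A Tight Lower Bound for Stable Proper Learning of VC Classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

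\begin{document}

\maketitle

\begin{abstract}
\citet{liu2020tight} constructed a uniformly stable algorithm that generalizes about as badly as the known upper bounds allow. We study the limits of stability from the other side and ask how accurate the \emph{best} stable algorithm can be. For a class of VC dimension $d$, \citet{dagan2020pac} gave a randomized proper $\gamma$-stable learner that reaches excess risk $\alpha$ with $\Ocal(\frac{d}{\alpha^2}+\frac{d\log(1/\alpha)}{\gamma\alpha})$ samples, together with a lower bound that lacks the logarithm. We prove that the logarithm is necessary for proper learners, and we determine their optimal trade-off between stability and accuracy up to constants, jointly in the VC and Littlestone dimensions. It follows that on some VC classes no uniform stability bound for any proper learner improves on the rate $\sqrt{d\log(n/d)/n}$, although empirical risk minimization attains $\sqrt{d/n}$. The lower bound only uses the influence of a training label on the prediction at its own instance. Under this weaker notion of stability we also find the optimal trade-off for improper learners, and it has no logarithm.
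\end{abstract}

\section{Introduction}

Model complexity and algorithmic stability are two standard ways of proving that a learning algorithm works. Qualitatively, stability is the more general one: every learnable problem has a stable learner, even when uniform convergence fails \citep{shalev2010learnability}. It is less clear whether stability can also deliver the optimal rates. The basic test case is a class of VC dimension $d$. There a union bound gives the rate $\sqrt{d\log(n/d)/n}$ \citep{vapnik1971uniform}, and chaining improves it to the optimal $\sqrt{d/n}$ \citep{dudley1978central,talagrand1994sharper}.

Formally, let $\Hcal\subset\{0,1\}^{\Xcal}$ be a hypothesis class. We take $\Xcal$ to be finite to avoid questions of measurability; no bound will depend on its size. A training set $\Scal=((x_1,y_1),\ldots,(x_n,y_n))$ is drawn i.i.d.\ from a distribution $P$ on $\Xcal\times\{0,1\}$. An algorithm $\Acal$ maps $\Scal$ to a function $\Acal_\Scal:\Xcal\to[0,1]$, the probability of predicting $1$. It is \emph{proper} if $\Acal_\Scal\in\conv(\Hcal)$ for all $\Scal$, that is, if it outputs a random member of $\Hcal$. We write
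\[
\rpop(f)=\E_{(x,y)\sim P}|f(x)-y|,\qquad \remp(f)=\frac1n\sum_{i=1}^n|f(x_i)-y_i|,
\]
and measure accuracy by the worst-case excess risk
\[
\Ecal(\Acal)=\sup_P\Big(\E\,\rpop(\Acal_\Scal)-\min_{h\in\Hcal}\rpop(h)\Big).
\]
The algorithm is \emph{uniformly $\gamma$-stable} \citep{bousquet2002stability} if
\begin{equation}\label{eq:stable}
|\Acal_\Scal(x)-\Acal_{\Scal'}(x)|\le\gamma
\end{equation}
for all $x$ and all $\Scal,\Scal'$ that differ in one example. We call it \emph{$\gamma$-label-stable} if \eqref{eq:stable} holds whenever $\Scal'$ is obtained by flipping one label $y_i$ and $x=x_i$. Uniform stability implies label stability.

The stability method bounds the expected excess risk of a uniformly $\gamma$-stable algorithm by
\begin{equation}\label{eq:method}
\gamma+\E\Big[\remp(\Acal_\Scal)-\min_{h\in\Hcal}\remp(h)\Big].
\end{equation}
\citet{liu2020tight} exhibited a stable algorithm whose generalization error is $\Omega(\gamma+1/\sqrt n)$ with constant probability, so the dependence on $\gamma$ cannot be improved. Their algorithm, however, is no more accurate than a random guess, and a user of \eqref{eq:method} is free to choose another one. To find the limit of the method we need a lower bound on the excess risk that holds for every choice. For proper learners we prove such a bound, and it is tight.

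\begin{thm}[informal]\label{thm:informal}
In the worst case over classes of VC dimension at most $d$ and Littlestone dimension at most $D$, where $D\ge d\ge10$, the best proper uniformly $\gamma$-stable algorithm has excess risk of order
\begin{equation}\label{eq:rho}
\rho(d,D,n,\gamma):=\min\left\{1,\ \sqrt{\frac dn}+\frac{\min\{D,\ d\log(e+\gamma n/d)\}}{\gamma n}\right\}.
\end{equation}
The same holds for proper $\gamma$-label-stable algorithms. For improper $\gamma$-label-stable algorithms the order is $\min\{1,\sqrt{d/n}+d/(\gamma n)\}$.
\end{thm}

Optimizing over $\gamma$ shows that the best guarantee \eqref{eq:method} can give for a proper learner is of order $\sqrt{\min\{D,d\log(e+n/d)\}/n}$ (Corollary~\ref{cor:method}). So in the worst case, uniform stability matches the better of online learning and the union bound, and it cannot reproduce the gain from chaining. We do not determine the optimal rate for learners that are both improper and uniformly stable.

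\subsection{Review of known bounds}

The high-probability generalization bound of \citet{bousquet2002stability} was improved by \citet{feldman2018generalization,feldman2019high} and \citet{bousquet2020sharper}. \citet{nguyencung2026log} removed the last $\log n$ factor and obtained $\Ocal(\gamma\log\frac1\delta+\sqrt{\log(1/\delta)/n})$. \citet{dewasurendra2026sharp} and \citet{nguyencung2026hilbert} extended the lower bound of \citet{liu2020tight} to small $\delta$. The generalization error of the worst stable algorithm is therefore known up to constants.

For the accuracy of the best stable algorithm, subsampling gives excess risk $\Ocal(\sqrt{d/(\gamma n)})$ \citep{shalev2010learnability}. The work closest to ours is that of \citet{dagan2020pac}. They run the exponential mechanism on a cover built from a subsample, which is a proper algorithm, and prove that excess risk $\alpha$ is achieved at constant confidence with
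\begin{equation}\label{eq:df}
n=\Ocal\left(\frac{d}{\alpha^2}+\frac{d\log(1/\alpha)}{\gamma\alpha}\right).
\end{equation}
Adapting an argument of \citet{dwork2018privacy}, they also show that $\Omega(\frac d{\alpha^2}+\frac d{\gamma\alpha})$ samples are necessary. That argument uses only a shattered set, on which there is no logarithm to be found. Theorem~\ref{thm:informal} shows that \eqref{eq:df} is optimal for proper learners.

\subsection{Other related works}

\citet{chakraborty2026stability} study minimax estimation under stability constraints. Label stability is a worst-case relative of the leave-one-out stability of \citet{mukherjee2006learning} and of the label memorization of \citet{feldman2020does}.

Our construction borrows two ideas from coarse geometry. The first is that in a cubic graph of large girth one cannot choose a random vertex near $v$ whose law varies slowly with $v$ \citep{willett2011property}. The second is that passing to a homology cover makes such a graph compatible with an $\ell_1$ metric \citep{arzhantseva2012coarse,ostrovskii2012low}. Our random flows play the role of that cover.

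For the upper bounds, we use the algorithm of \citet{dagan2020pac}, a discrete version of the martingale renorming of \citet{pisier1975martingales} (see also \citealp{srebro2011universality}), and the half-sample predictor that \citet{mathiasen2026optimal} use to construct an optimal agnostic PAC learner.

\section{Preliminaries}

In this section we prepare the distributions and the hypotheses used in the lower bound. We view functions on $\Xcal$ as vectors, with standard basis $\be_x$ and inner product $\ip{\cdot}{\cdot}$. The letters $c,C$ denote positive universal constants.

Fix a set $X\subset\Xcal$ and a number $s>0$. For $\theta\in\R^X$ with $s|X|\,\|\theta\|_\infty\le1$, define
\[
P_\theta(x,y)=\frac1{2|X|}+\frac{(2y-1)\,s\,\theta(x)}{2},\qquad x\in X,\ y\in\{0,1\}.
\]
Extending $\theta$ by zero outside $X$, we have under $P_\theta$ that
\begin{equation}\label{eq:risk}
\rpop(f)=P_\theta(y=1)-s\ip{\theta}{f}\qquad\text{for all }f:\Xcal\to[0,1].
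\end{equation}

\begin{lem}[coupling]\label{lem:coupling}
Let $\Acal$ be $\gamma$-label-stable and let $g_\theta=\E_{\Scal\sim P_\theta^n}\Acal_\Scal$. If $\theta$ and $\theta'$ differ only at $x$, then
\[
|g_\theta(x)-g_{\theta'}(x)|\le\frac{\gamma ns}{2}\,|\theta(x)-\theta'(x)|.
\]
\end{lem}
\begin{proof}
We can couple the two training sets so that they have the same instances, their labels differ only at copies of $x$, and each example differs with probability $s|\theta(x)-\theta'(x)|/2$. Flip the differing labels one at a time and take expectations.
\end{proof}

The next lemma supplies the graphs on which our hypotheses live.

\begin{lem}[\citealp{erdos1963regulare}]\label{lem:girth}
For every $g\ge3$ there is a connected $3$-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices.
\end{lem}

For each $k\ge1$, fix such a graph $G_k$ with $g=8k$. Let $V_k$ be its vertex set, and let $X_k$ be its set of \emph{arcs}, that is, ordered pairs $(a,b)$ of adjacent vertices. Then $|X_k|=3|V_k|$. For $u\in V_k$ define
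\[
h_u(a,b)=\one\big[\dist(u,b)<\dist(u,a)\le k\big],\qquad \phi_u(v)=\max\{k-\dist(u,v),0\}.
\]
Thus $h_u$ marks the arcs near $u$ that point toward $u$. We set $h_u=0$ on $X_{k'}$ for $k'\ne k$.

\begin{lem}\label{lem:pointer}
For every $u\in V_k$ and $(a,b)\in X_k$:
\begin{enumerate}
\item[(i)] $h_u(a,b)-h_u(b,a)=\phi_u(b)-\phi_u(a)$;
\item[(ii)] $h_u$ equals $1$ on at most one of the three arcs leaving $a$;
\item[(iii)] if $h_u(a,b)=h_u(b,a)=0$, then $\phi_u(a)=0$;
\item[(iv)] the average $\bar\phi_u$ of $\phi_u$ over $V_k$ lies in $[0,k/2]$.
\end{enumerate}
\end{lem}
\begin{proof}
Claim (i) follows from the definitions, since $|\dist(u,a)-\dist(u,b)|\le1$. By the girth assumption, the ball of radius $k$ around $u$ induces a tree, and $h_u(a,b)=1$ exactly when $b$ is the parent of $a$ in this tree. This gives (ii). If $\phi_u(a)>0$, then every neighbor of $a$ is its parent or its child, which gives (iii). Finally, $\phi_u$ is at most $k$ and is supported on $3\cdot2^{k-1}-2$ vertices, while $|V_k|\ge3\cdot2^k-2$. This gives (iv).
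\end{proof}

\begin{lem}\label{lem:vc}
For every $K$, the class $\{h_u:u\in V_1\sqcup\cdots\sqcup V_K\}$ on $X_1\sqcup\cdots\sqcup X_K$ has VC dimension at most $8$.
\end{lem}
\begin{proof}
Suppose that nine arcs are shattered. Some $h_w$ equals $1$ on all of them, so they lie in one graph $G_k$, within distance $k$ of $w$. If $h_u$ does not vanish on all nine, then $u$ lies in the ball $B$ of radius $2k$ around $w$. Since the girth is at least $8k$, the ball $B$ induces a tree, and distances in this tree agree with those in $G_k$. For $u\in B$ and each of the nine arcs,
\[
h_u(a,b)=\one[u\text{ is on the side of }b\text{ when the edge }ab\text{ is deleted}]\cdot\one[\dist(u,a)\le k].
\]
Deleting at most nine edges leaves at most ten components, so the first factor produces at most $10$ patterns.

The second factor shatters no three arcs. Indeed, let $z$ be the median in the tree of their tails $a_1,a_2,a_3$, and let $a_1$ be closest to $z$. For any $u\in B$, the path from $u$ to $a_i$ passes through $z$ for some $i\in\{2,3\}$, and then $\dist(u,a_1)\le\dist(u,a_i)$. So a ball containing $a_2$ and $a_3$ contains $a_1$. By the Sauer--Shelah lemma, the second factor produces at most $1+9+36=46$ patterns. In total there are at most $10\cdot46+1<2^9$ patterns, a contradiction.
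\end{proof}

Lemma~\ref{lem:vc} lets the radius $k$ grow at no cost in VC dimension. This radius will become the logarithm in \eqref{eq:rho}. We also use the following known results.

\begin{lem}\label{lem:known}
Let $\Hcal$ have VC dimension $d\ge1$ and Littlestone dimension $D$. Below, the $\varepsilon$'s are independent uniform signs.
\begin{enumerate}
\item[(a)] {\rm\citep{dudley1978central,haussler1995sphere}} For all $w\in\R^\Xcal$, $\E\max_h\sum_x\varepsilon_xw(x)h(x)\le C\sqrt d\,\|w\|_2$. Also, $\E\max_h|\rpop(h)-\remp(h)|\le C\sqrt{d/n}$.
\item[(b)] {\rm\citep{blumer1989learnability}} Draw $t\ge d$ points i.i.d.\ from a distribution $Q$ on $\Xcal$. The largest value of $Q(h\ne h')$ over pairs $h,h'\in\Hcal$ that agree on these points has expectation at most $Cd\log(et/d)/t$.
\item[(c)] {\rm\citep{alon2021adversarial}} If each $x_t$ is a function of $\varepsilon_1,\ldots,\varepsilon_{t-1}$, then $\E\max_h\sum_{t\le T}\varepsilon_th(x_t)\le C\sqrt{DT}$.
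\item[(d)] {\rm\citep[Chapter 5]{anthony1999neural}} Every algorithm has $\Ecal(\Acal)\ge c\min\{1,\sqrt{d/n}\}$.
\end{enumerate}
\end{lem}

\section{Main Result}

We now prove the lower bound. A single class is hard for all sample sizes and all stability parameters.

\begin{thm}[lower bound]\label{thm:lower}
For all integers $D\ge d\ge10$, there is a class $\Hcal$ with VC dimension at most $d$ and $|\Hcal|\le2^D$, hence with Littlestone dimension at most $D$, such that the following holds. For every $n\ge1$ and $0<\gamma\le1$, every proper $\gamma$-label-stable algorithm satisfies
\[
\Ecal(\Acal)\ge c\,\rho(d,D,n,\gamma).
\]
In particular, this holds for every proper uniformly $\gamma$-stable algorithm.
\end{thm}

\begin{proof}
The idea is to encode a vertex $v$ by a flow into $v$, and to use the flow on each arc as the bias of its label. By Lemma~\ref{lem:pointer}(i), the risks of our hypotheses do not change when a circulation is added to the flow. With a random circulation added, the encoding of $a$ can be turned into that of a neighbor $b$ by changing only two instances, first $(a,b)$ and then $(b,a)$. Halfway through this change, an accurate learner must mark one of these two arcs. Before the change, however, a proper learner marks $(a,b)$ with probability at most $1/3$ on average, and after the change the same is true of $(b,a)$. A stable learner cannot make up the missing third.

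Set $m=\lfloor d/10\rfloor$ and $K=\lfloor D/(10m)\rfloor\ge1$, so that $m\ge d/20$ and $mK\ge D/20$. Let $\Hcal_0$ be the class of Lemma~\ref{lem:vc}. Then $|\Hcal_0|\le\sum_{k\le K}2^{8k+1}\le2^{10K}$. Let $\Xcal$ consist of $m$ disjoint copies of the domain of $\Hcal_0$, called blocks. Let $\Hcal$ consist of all functions whose restriction to each block lies in $\Hcal_0$. Then $|\Hcal|\le2^{10mK}\le2^D$, and the VC dimension of $\Hcal$ lies between $m$ and $8m$. Lemma~\ref{lem:known}(d) gives the $\sqrt{d/n}$ term of $\rho$, so it remains to obtain the other term.

Fix $k\le K$, to be chosen at the end, and write $V=V_k$. We use the distributions $P_\theta$, with $X$ the union of the $m$ copies of $X_k$ and
\begin{equation}\label{eq:s}
s=\min\left\{\frac1{12\gamma n},\ \frac1{2^{23k}m}\right\}.
\end{equation}
Since $|X|\cdot10|V|=30m|V|^2\le2^{23k}m$, the distribution $P_\theta$ is defined whenever $\|\theta\|_\infty\le10|V|$.

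\medskip\noindent\textbf{Part 1: construct the hard distributions}

Call $\mu\in\R^{X_k}$ a \emph{flow into $v$} if $\mu(a,b)=-\mu(b,a)$ for all arcs and
\begin{equation}\label{eq:flow}
\sum_{a:\,(a,w)\in X_k}\mu(a,w)=\one[w=v]-\frac1{|V|}\qquad\text{for all }w\in V.
\end{equation}
For such a flow and any $u\in V$, antisymmetry and Lemma~\ref{lem:pointer}(i) give
\begin{equation}\label{eq:score}
\ip{\mu}{h_u}=\frac12\sum_{(a,b)}\mu(a,b)\big(\phi_u(b)-\phi_u(a)\big)=\sum_{(a,b)}\mu(a,b)\phi_u(b)=\phi_u(v)-\bar\phi_u.
\end{equation}

Fix a spanning tree of $G_k$, and choose an orientation for each of the $|V|/2+1$ edges outside it. Call the chosen arcs \emph{free}. Because the right-hand side of \eqref{eq:flow} sums to zero, any values on the free arcs extend uniquely to a flow into $v$, by solving from the leaves of the tree inward. Let $\mu_v$ be the random flow into $v$ whose free values are independent and uniform on $\{1,\ldots,12\}$. Summing \eqref{eq:flow} over one side of a tree edge and using $|V|\ge4$, we get
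\[
\|\mu_v\|_\infty\le1+12(|V|/2+1)\le10|V|-1.
\]

For any arc $(a,b)$, the vector $\mu_a+\be_{(a,b)}-\be_{(b,a)}$ is a flow into $b$. Its free values are those of $\mu_a$, except that at most one of them is shifted by $\pm1$. A flow into $b$ is determined by its free values, so the total variation distance between the two laws satisfies
\begin{equation}\label{eq:tv}
{\rm TV}\big(\mu_a+\be_{(a,b)}-\be_{(b,a)},\ \mu_b\big)\le\frac1{12}.
\end{equation}

We choose $\theta=(\theta_1,\ldots,\theta_m)$ at random, independently across blocks. In block $j$, we draw a uniform arc $(a,b)\in X_k$, then draw $\mu_a$, and put
\[
\theta_j=\mu_a+\be_{(a,b)}.
\]

Fix a block $j$ and condition on all the other blocks. For $\nu\in\R^{X_k}$ with $\|\nu\|_\infty\le10|V|$, write $g_\nu$ for the restriction to block $j$ of the mean output of $\Acal$ when $\theta_j$ is set to $\nu$. Since $\Acal$ is proper, $g_\nu\in\conv(\Hcal_0)$. By \eqref{eq:risk} and the product structure of $\Hcal$, the expected excess risk under $P_\theta$ equals $s\sum_jr_j$, where
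\[
r_j=\max_{h\in\Hcal_0}\ip{\theta_j}{h}-\ip{\theta_j}{g_{\theta_j}}.
\]
The next two parts show that $\E\,r_j\ge k/12$.

\medskip\noindent\textbf{Part 2: an accurate learner marks $(a,b)$ or $(b,a)$}

By \eqref{eq:score} and Lemma~\ref{lem:pointer}(iv), we have $\ip{\theta_j}{h_a}\ge k/2$. Now let $h_u\in\Hcal_0$ satisfy $h_u(a,b)=h_u(b,a)=0$. If $u\notin V$, then $\ip{\theta_j}{h_u}=0$. If $u\in V$, then \eqref{eq:score} and Lemma~\ref{lem:pointer}(iii) give $\ip{\theta_j}{h_u}=-\bar\phi_u\le0$. Hence every $f\in\Hcal_0$ satisfies
\[
\max_{h\in\Hcal_0}\ip{\theta_j}{h}-\ip{\theta_j}{f}\ge\frac k2\big(1-f(a,b)-f(b,a)\big),
\]
since the right-hand side is nonpositive when $f$ marks one of the two arcs. Both sides are affine in $f$, so the inequality extends to $\conv(\Hcal_0)$. In particular,
\begin{equation}\label{eq:accurate}
r_j\ge\frac k2\big(1-g_{\theta_j}(a,b)-g_{\theta_j}(b,a)\big).
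\end{equation}

\medskip\noindent\textbf{Part 3: a stable learner often marks neither}

Given $a$ and $\mu_a$, the vertex $b$ is a uniform neighbor of $a$. Lemma~\ref{lem:pointer}(ii) therefore gives $\E\,g_{\mu_a}(a,b)\le1/3$. The arc $(b,a)$ is also uniform, so in the same way $\E\,g_{\mu_b}(b,a)\le1/3$.

The vectors $\theta_j$ and $\mu_a$ differ by $1$ at $(a,b)$ and nowhere else. By Lemma~\ref{lem:coupling} and \eqref{eq:s},
\[
\E\,g_{\theta_j}(a,b)\le\E\,g_{\mu_a}(a,b)+\frac1{24}\le\frac13+\frac1{24}.
\]
Likewise, $\theta_j$ and $\nu=\mu_a+\be_{(a,b)}-\be_{(b,a)}$ differ by $1$ at $(b,a)$ and nowhere else. By Lemma~\ref{lem:coupling} and then \eqref{eq:tv}, applied conditionally on $(a,b)$,
\[
\E\,g_{\theta_j}(b,a)\le\E\,g_\nu(b,a)+\frac1{24}\le\E\,g_{\mu_b}(b,a)+\frac1{12}+\frac1{24}\le\frac13+\frac18.
\]
These two bounds add up to $5/6$, so \eqref{eq:accurate} yields $\E\,r_j\ge k/12$. Summing over the blocks, we obtain
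\begin{equation}\label{eq:final}
\Ecal(\Acal)\ge\frac{smk}{12}.
\end{equation}

It remains to choose $k$. If $\gamma n<2^{23}m$, take $k=1$. Then $sm\ge2^{-23}/12$, and the right-hand side of \eqref{eq:final} is at least a universal constant. Otherwise take
\[
k=\min\left\{K,\ \Big\lfloor\frac1{23}\log_2\frac{\gamma n}m\Big\rfloor\right\}\ge1.
\]
Then $2^{23k}m\le\gamma n$, so $s=1/(12\gamma n)$. Using $m\ge d/20$, $mK\ge D/20$ and $\gamma n/m\ge e+\gamma n/d$, we conclude that
\[
\Ecal(\Acal)\ge\frac{mk}{144\gamma n}\ge c\,\frac{\min\{D,\ d\log(e+\gamma n/d)\}}{\gamma n}.\qedhere
\]
\end{proof}

\begin{rem}
Under the hard distributions, every member of $\conv(\Hcal)$ has excess risk in $[0,3smk]$ by \eqref{eq:score}. So for some $\theta$ the excess risk is at least $smk/24$ with probability at least $1/72$. The marginal on $\Xcal$ is the same for all $\theta$, so unlabeled data would not help the learner.
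\end{rem}

\section{Matching Upper Bounds}

In this section we show that Theorem~\ref{thm:lower} is tight, and that it fails if properness is dropped. Put
\[
\mu_\Scal=\sum_{i=1}^n(2y_i-1)\be_{x_i},\qquad N(\mu)=\max_{h\in\Hcal}\ip{\mu}{h}.
\]
Then the optimization error of any $f:\Xcal\to[0,1]$ is
\begin{equation}\label{eq:opt}
\remp(f)-\min_{h\in\Hcal}\remp(h)=\frac{N(\mu_\Scal)-\ip{\mu_\Scal}{f}}n.
\end{equation}

\begin{thm}[proper upper bound]\label{thm:proper}
Let $\Hcal$ have VC dimension at most $d$ and Littlestone dimension at most $D$, where $d,D\ge1$. For all $n\ge1$ and $0<\gamma\le1$, there is a proper uniformly $\gamma$-stable algorithm with $\Ecal(\Acal)\le C\rho(d,D,n,\gamma)$.
\end{thm}

\begin{proof}
The uniform convergence bound of Lemma~\ref{lem:known}(a) extends to $\conv(\Hcal)$ by linearity. It therefore suffices to bound the optimization error. We give two algorithms and use the better one.

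\medskip\noindent\textbf{Part 1: the bound in terms of $d$}

This part is due to \citet{dagan2020pac}, and we include it for completeness. Let $t=\lfloor\gamma n/2\rfloor$. If $t<d$, a constant algorithm has the required error. Otherwise draw $t$ training examples uniformly with replacement. For each labeling of their instances realized by $\Hcal$, keep the first hypothesis that realizes it. This leaves at most $(et/d)^d$ hypotheses. Output one of them with probability proportional to $\exp(-\gamma n\remp(h)/4)$.

A replaced example is drawn with probability at most $\gamma/2$. When it is not drawn, each output probability changes by a factor of at most $e^{\gamma/2}$, so the output law changes by at most $\gamma/2$ in total variation. The algorithm is thus uniformly $\gamma$-stable. By Lemma~\ref{lem:known}(b), restricting the class costs at most $Cd\log(et/d)/t$ in expected empirical risk. The exponential weights cost at most $4d\log(et/d)/(\gamma n)$ more. The total is $\Ocal(d\log(e+\gamma n/d)/(\gamma n))$.

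\medskip\noindent\textbf{Part 2: the bound in terms of $D$}

Let $\beta=\gamma/16$ and define
\[
\Psi(\mu)=\sup\ \E\Big[N\Big(\mu+\sum_{t\le\tau}\varepsilon_t\be_{x_t}\Big)-\beta\tau\Big].
\]
The supremum is over sequences $(x_t)$ as in Lemma~\ref{lem:known}(c) and bounded stopping times $\tau\ge0$. The function $\Psi$ is convex, $\Psi\ge N$, and $\Psi(\mu+\nu)\le\Psi(\mu)+N(\nu)$.

To bound $\Psi(0)$, split time into intervals of length $T=\lceil C^2D/\beta^2\rceil$. By optional stopping and Lemma~\ref{lem:known}(c), the stopped sum over an interval has conditional expected $N$-value at most $C\sqrt{DT}\le\beta T$, given that the interval is entered. At most $1+\tau/T$ intervals are entered, and $N$ is subadditive. Hence $\Psi(0)\le\beta T=\Ocal(D/\gamma)$, and $\Psi$ is finite everywhere.

Let $\Acal_\Scal$ be a subgradient $g$ of $\Psi$ at $\mu_\Scal$. Then $\ip{\nu}{g}\le N(\nu)$ for all $\nu$, so $g\in\conv(\Hcal)$. Moreover,
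\[
\ip{\mu_\Scal}{g}\ge\Psi(\mu_\Scal)-\Psi(0)\ge N(\mu_\Scal)-\Psi(0).
\]
By \eqref{eq:opt}, the optimization error is $\Ocal(D/(\gamma n))$.

For stability, let $g$ be a subgradient at an arbitrary $\mu$. Choosing $x_1=x$ and $\tau\ge1$ in the definition of $\Psi$ gives $\Psi(\mu+\be_x)+\Psi(\mu-\be_x)\le2\Psi(\mu)+2\beta$. Together with $\Psi(\mu\mp\be_x)\ge\Psi(\mu)\mp g(x)$, this proves
\[
\Psi(\mu+\nu)\le\Psi(\mu)+\ip{\nu}{g}+2\beta
\]
for $\nu=\pm\be_x$, and by convexity for all $\|\nu\|_1\le1$. Now let $\|\nu\|_1\le1/2$ and let $g'$ be a subgradient at $\mu+\nu$. Then
\[
\Psi(\mu)+\ip{\nu}{g}\pm\frac{g'(x)}2\le\Psi\Big(\mu+\nu\pm\frac{\be_x}2\Big)\le\Psi(\mu)+\ip{\nu}{g}\pm\frac{g(x)}2+2\beta,
\]
so $\|g-g'\|_\infty\le4\beta$. Replacing one example moves $\mu_\Scal$ by at most $2$ in $\ell_1$, and therefore moves $\Acal_\Scal$ by at most $16\beta=\gamma$.
\end{proof}

\begin{cor}[limit of the stability method]\label{cor:method}
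Let $D\ge d\ge10$ and $n\ge d$. In the worst case over classes with VC dimension at most $d$ and Littlestone dimension at most $D$, the infimum of $\gamma+\Ecal(\Acal)$ over all $0<\gamma\le1$ and all proper uniformly $\gamma$-stable algorithms is
\[
\Theta\left(\sqrt{\frac{\min\{D,\ d\log(e+n/d)\}}n}\right).
\]
\end{cor}
\begin{proof}
Let $\gamma_*$ denote the square root, and note that $\gamma_*=\Ocal(1)$. For the upper bound, apply Theorem~\ref{thm:proper} with $\gamma=\min\{1,\gamma_*\}$. For the lower bound, we may assume $\gamma\le\gamma_*$. The last fraction in \eqref{eq:rho} is decreasing in $\gamma$. At $\gamma_*$ it is at least $\gamma_*/2$, because $\gamma_*n/d\ge\sqrt{n/d}$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{rem}
In the general learning setting of \citet{shalev2010learnability}, a randomized algorithm selects from a given family of loss functions, so every algorithm is proper. A family of $\{0,1\}$-valued losses is a classification problem in which all labels are $0$. Conversely, the loss family of $\Hcal$ has the same VC and Littlestone dimensions as $\Hcal$. So for $\{0,1\}$-valued losses in that setting, $\rho$ is the optimal worst-case rate over all uniformly $\gamma$-stable algorithms.
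\end{rem}

An improper learner can profit from the random circulations that our hypotheses ignore. The next theorem shows that under label stability this freedom removes the logarithm for every class.

\begin{thm}[improper learners]\label{thm:improper}
Let $\Hcal$ have VC dimension $d\ge1$. For all $n\ge1$ and $0<\gamma\le1$, the smallest excess risk of a $\gamma$-label-stable algorithm is
\[
\Theta\left(\min\left\{1,\ \sqrt{\frac dn}+\frac d{\gamma n}\right\}\right).
\]
\end{thm}

\begin{proof}
For the upper bound, write $\mu=\mu_\Scal$ and $\beta=\frac12\min\{\gamma,\sqrt{d/n}\}$. Following \citet{mathiasen2026optimal}, we fit a hypothesis on a random half of the instances. Let $h_\varepsilon$ be the first maximizer in $\Hcal$ of $\sum_x(1+\varepsilon_x)\mu(x)h(x)$, and set
\[
p(x)=\E[(1+\varepsilon_x)h_\varepsilon(x)],\qquad q(x)=\E[(1-\varepsilon_x)h_\varepsilon(x)].
\]
Both lie in $[0,1]$, and $q(x)$ does not depend on $\mu(x)$. Define $\Acal_\Scal(x)$ to be $q(x)+\beta\mu(x)$, clipped to $[0,1]$. Flipping the label of an example changes the prediction at its instance by at most $2\beta\le\gamma$. Deleting the example changes that prediction by at most $\beta$.

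By Jensen's inequality, $\ip{\mu}{p}\ge N(\mu)$. For $w=p-q$, Lemma~\ref{lem:known}(a) gives
\[
\|w\|_2^2=2\,\E\sum_x\varepsilon_xw(x)h_\varepsilon(x)\le2C\sqrt d\,\|w\|_2,
\]
so $\|w\|_2^2\le4C^2d$. If the prediction at $x$ is clipped, then $\mu(x)(p(x)-\Acal_\Scal(x))\le0$. Otherwise this quantity equals $\mu(x)w(x)-\beta\mu(x)^2\le w(x)^2/(4\beta)$. Summing over $x$, we get
\[
N(\mu)-\ip{\mu}{\Acal_\Scal}\le C^2d/\beta
\]
for training sets of any size. Let $\Scal^+$ consist of $n+1$ i.i.d.\ examples. By exchangeability, the deletion bound and \eqref{eq:opt},
\[
\E\,\rpop(\Acal_\Scal)\le\E\,\remp(\Acal_{\Scal^+})+\beta\le\min_{h\in\Hcal}\rpop(h)+\frac{C^2d}{\beta(n+1)}+\beta,
\]
where $\remp$ is computed on $\Scal^+$. This proves the upper bound.

The lower bound follows the argument of \citet{dwork2018privacy} and \citet{dagan2020pac}. Let $X$ be a shattered set of size $d$, let $s=\min\{1/d,1/(2\gamma n)\}$, and draw $\theta$ uniformly from $\{-1,1\}^X$. By Lemma~\ref{lem:coupling}, flipping $\theta(x)$ changes $g_\theta(x)$ by at most $1/2$. By \eqref{eq:risk}, each $x\in X$ then contributes at least $s/4$ to the average excess risk. Hence $\Ecal(\Acal)\ge sd/4$, and Lemma~\ref{lem:known}(d) supplies the remaining term.
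\end{proof}

\section{Conclusion}

We determined, up to constants, how accurate a proper uniformly stable learner can be on classes of given VC and Littlestone dimension. When only the VC dimension is bounded, the algorithm of \citet{dagan2020pac} is optimal among proper learners. For such learners the stability method therefore stops at $\sqrt{d\log(n/d)/n}$, short of the true minimax rate. Under label stability, the logarithm is exactly the price of properness.

One case remains open. For improper uniformly stable classifiers, the stability term lies between $d/(\gamma n)$ and $d\log(e+\gamma n/d)/(\gamma n)$. By Theorem~\ref{thm:improper}, a stronger lower bound there would have to use the influence of an example on predictions at other instances.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{alon2021adversarial}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

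\bibitem[Anthony and Bartlett(1999)]{anthony1999neural}
M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Arzhantseva et~al.(2012)]{arzhantseva2012coarse}
G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geometric and Functional Analysis}, 22, 2012.

\bibitem[Blumer et~al.(1989)]{blumer1989learnability}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002stability}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.

\bibitem[Bousquet et~al.(2020)]{bousquet2020sharper}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

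\bibitem[Chakraborty et~al.(2026)]{chakraborty2026stability}
A.~Chakraborty, Y.~Luo, and R.~F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

\bibitem[Dagan and Feldman(2020)]{dagan2020pac}
Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.

\bibitem[Dewasurendra(2026)]{dewasurendra2026sharp}
P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

\bibitem[Dudley(1978)]{dudley1978central}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem[Dwork and Feldman(2018)]{dwork2018privacy}
C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.

\bibitem[Erd\H{o}s and Sachs(1963)]{erdos1963regulare}
P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

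\bibitem[Feldman(2020)]{feldman2020does}
V.~Feldman. Does learning require memorization? A short tale about a long tail. In \emph{STOC}, 2020.

\bibitem[Feldman and Vondr\'ak(2018)]{feldman2018generalization}
V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. In \emph{NeurIPS}, 2018.

\bibitem[Feldman and Vondr\'ak(2019)]{feldman2019high}
V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem[Haussler(1995)]{haussler1995sphere}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem[Liu and Lu(2020)]{liu2020tight}
Q.~Liu and Z.~Lu. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.

\bibitem[Mathiasen et~al.(2026)]{mathiasen2026optimal}
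M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Mukherjee et~al.(2006)]{mukherjee2006learning}
S.~Mukherjee, P.~Niyogi, T.~Poggio, and R.~Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. \emph{Advances in Computational Mathematics}, 25, 2006.

\bibitem[Nguyen-Cung and Nguyen(2026a)]{nguyencung2026log}
T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Nguyen-Cung and Nguyen(2026b)]{nguyencung2026hilbert}
T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Ostrovskii(2012)]{ostrovskii2012low}
M.~I. Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{Journal of Functional Analysis}, 262, 2012.

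\bibitem[Pisier(1975)]{pisier1975martingales}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20, 1975.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010learnability}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Srebro et~al.(2011)]{srebro2011universality}
N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.

\bibitem[Talagrand(1994)]{talagrand1994sharper}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22, 1994.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971uniform}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.

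\bibitem[Willett(2011)]{willett2011property}
R.~Willett. Property A and graphs with large girth. \emph{Journal of Topology and Analysis}, 3, 2011.

\end{thebibliography}

\end{document}
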